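# Ridge Regression Without Sparsity: Near-Minimax Simultaneous Inference for Every Family of Linear Combinations under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a linear model has more parameters than observations, ridge regression misses the part of $\beta$ outside the row space of the design. We study simultaneous inference on $\gamma=M\beta$ without assuming that this part is small or that anything is sparse. The design and errors are Gaussian, $p/n$ stays in a compact subset of $(1,\infty)$, the unknown design covariance has eigenvalues in a fixed positive interval, and $\|\beta\|_2$ and the noise level are bounded. For every matrix $M$, we determine the minimax width of a simultaneous confidence region up to logarithmic factors, in terms of the metric entropy of its rows. The bounds match up to constants for the worst family of $p_1$ unit rows, where the width is $\min\{1,\log(2p_1)/n\}^{\omega/2}$ with an explicit $\omega<1$. They also match for all combinations in a subspace and for all sparse combinations. The region is built from ridge estimators debiased to several different orders. We also prove that intervals centered at one estimate of $\beta$, chosen before the orientation of $M$ is known, can be forced to be wider by a power of $n$.

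## 1 Introduction

Consider the linear model $y=X\beta+\epsilon$ with $n$ observations and $p>n$ parameters. The object of interest is often a long list of linear combinations $\gamma=M\beta$, such as contrasts or mean responses at future regressors. Most available methods rely on sparsity. Javanmard and Montanari [4] debiased the Lasso, Zhang and Cheng [5] and Dezeure, Bühlmann and Zhang [6] obtained simultaneous regions by the bootstrap, and Cai and Guo [7] found minimax interval lengths.

For ridge regression, Shao and Deng [2] estimated the projection of $\beta$ on the row space of $X$, and Bühlmann [3] corrected the projection bias with the Lasso. Zhang and Politis [1] debiased and thresholded the ridge estimator and allowed the number $p_1$ of rows of $M$ to grow. They assume that $M$ nearly annihilates the component of $\beta$ outside the row space. In the simulation case where this fails badly, their coverage is zero.

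For a fixed design that component is not identifiable. For a random design it is, and inference without sparsity is available when the design covariance is known; see Bellec and Zhang [8] and Chen, Liu and Mukherjee [9]. For unknown covariance, Kong and Valiant [10] estimated the noise level through polynomial approximation of the inverse covariance. The closest work is by Lu [11], who studies the minimax rate for one fixed linear functional in the dense regime $p/n\in(1,\infty)$. We claim no priority for the case of a single row or for the value of the exponent below. Our subject is the dependence on $M$, which raises three questions.

1. **What does multiplicity cost?** A Gaussian approximation suggests a factor $\sqrt{\log p_1}$. We show that the correct worst-case factor is $(\log 2p_1)^{\omega/2}$, with $\omega<1$, for $\log p_1\le n$.

2. **Which feature of a given $M$ determines the width?** Let $H(\delta)$ be the metric entropy of the signed rows, truncated at $n$. Under the assumptions of Section 2, the minimax half-width $h_n(M)$ satisfies, for every $M$,
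$$
\frac{c}{(\log n)^{3/2}}\sup_{\delta>0}\delta\Big(\frac{H(\delta)}n\Big)^{\omega/2}\le h_n(M)\le C\int_0^\infty\Big(\frac{H(\delta)}n\Big)^{\omega/2}d\delta .
$$
The factor $(\log n)^{3/2}$ is absent if $M$ has rank at most $n/\log^3n$ or polynomially many rows. The integral exceeds the supremum by at most a factor of order $\log(2+\min\{n,\log p_1\})$.

3. **Can one estimate $\hat\beta$ serve every $M$, as it does in [1]?** It cannot do so optimally. We find the best width of such plug-in regions up to constants, for every $M$ with $\log p_1\le n^{0.9}$.

Several ingredients are borrowed. The effective ridge parameter comes from random matrix theory [12, 20]. Contour formulas for spectral estimators appear in [13], and our weights are a Carleman formula for analytic continuation [14]. The entropy functionals are variants of those of Sudakov and Dudley [15]. Chaining estimators tuned to different confidence levels is an idea used for mean estimation by Bartl and Mendelson [16]. The main technical work lies in a moment bound with no logarithmic loss, and in a family of priors whose mixture likelihoods can be computed exactly.

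Section 2 gives the notation, assumptions and estimator, and Section 3 gives the lemmas. Section 4 analyzes the estimator. Section 5 contains the inference algorithm and the lower bound, and Section 6 treats plug-in regions. Examples and conclusions follow in Sections 7 and 8. Proofs are in the appendix.

## 2 Preliminary

**Assumptions**

1) The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$.

2) For a known constant $0<a<1$, the unknown triple $(\beta,\Sigma,\sigma)$ belongs to
$$\mathcal P=\{\|\beta\|_2\le1,\ aI\preceq\Sigma\preceq I,\ 0\le\sigma\le1\}.$$

3) The ratio $\kappa=p/n$ lies in a fixed interval $[\kappa_-,\kappa_+]\subset(1,\infty)$.

These hold throughout, and $n$ is sufficiently large. Unless stated otherwise, positive constants $c,C,k_0,\dots$ depend only on $a,\kappa_-,\kappa_+$. For a random variable, $\|\cdot\|_{L^q}$ is the $L^q$ norm.

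The matrix $M\ne0$ is deterministic and may depend on $n$. It has $p_1\le\infty$ rows $m_i$, with $\Delta(M)=\sup_i\|m_i\|_2<\infty$. Define
$$
h_n(M)=\inf\Big\{h:\ \text{some }\hat\gamma\text{ satisfies }\inf_{\mathcal P}\operatorname{Prob}(\|\hat\gamma-M\beta\|_\infty\le h)\ge0.95\Big\}.
$$
Let $N(\delta)$ be the largest size of a subset of $T=\{\pm m_i\}$ with pairwise Euclidean distances at least $\delta$. Put $H(\delta)=\min\{n,\log N(\delta)\}$.

Set $r=(1-a)/\sqrt\kappa$ and $\xi_0=1/\sqrt\kappa$, so that $0<r<\xi_0<1$. The exponent is
$$
\omega=\int_r^{\xi_0}\frac{dx}{\sqrt{x(x-r)(1-rx)}}\Big/\int_r^{1}\frac{dx}{\sqrt{x(x-r)(1-rx)}} .\tag{1}
$$
For instance, $\omega\approx0.63$ when $\kappa=2$ and $a=1/4$. We write
$$
\mathcal S(M)=\sup_{\delta>0}\delta\,(H(\delta)/n)^{\omega/2},\qquad \mathcal D(M)=\int_0^\infty(H(\delta)/n)^{\omega/2}d\delta .
$$

Let $\psi$ map the slit disc $\{|\xi|<1\}\setminus[0,r]$ conformally onto an annulus $\{\rho<|\psi|<1\}$, with the slit corresponding to $|\psi|=1$ and with $\psi(\xi_0)>0$. Then $\psi(\bar\xi)=\overline{\psi(\xi)}$. By reflection, $\psi$ extends to $\mathbb C\setminus([0,r]\cup[1/r,\infty))$, and $\rho^2<|\psi|\le\rho$ for $|\xi|\ge1$. By assumption 3), $\rho$ and $\omega$ stay in compact subsets of $(0,1)$. The variables $z$ and $\xi$ are always related by
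$$z=1-\sqrt\kappa\,\xi .$$
On the circle $\Gamma_k=\{|\xi|=1+1/k\}$ define the weight
$$
W_k(\xi)=\frac1{2\pi i(\xi-\xi_0)}\Big(\frac{\psi(\xi_0)}{\psi(\xi)}\Big)^k\Big(\frac{\xi^2-(1+1/k)^2}{\xi_0^2-(1+1/k)^2}\Big)^A ,\tag{2}
$$
where $A$ is a sufficiently large absolute integer.

For nonreal $w$, put
$$
G_w=(XX^T/n-w)^{-1},\qquad b_w=X^TG_wy/n,\qquad \hat z(w)=-n/\operatorname{tr}G_w .
$$
Thus $b_w$ is the ridge estimator with penalty $-w$, and $-\hat z(w)$ is its effective penalty. For $\operatorname{Im}z>0$, let $\hat w(z)$ be a measurable minimizer of $|\hat z(w)-z|$ over
$$\mathcal U_z=\{w:\ |w|\le(1+\sqrt\kappa)|z|,\ \operatorname{Im}w\ge\operatorname{Im}z/(k+1)\},$$
and set $\hat w(\bar z)=\overline{\hat w(z)}$. The **debiased ridge estimator of order $k$** is the real vector
$$
\hat\beta_k=\oint_{\Gamma_k}W_k(\xi)\,b_{\hat w(z)}\,d\xi .\tag{3}
$$

**Remark 1.** The correction in [1] combines the ridge path and its first derivative at one penalty. Formula (3) integrates the path. The vector $b_{\hat w(z)}$ estimates $\beta_z=\Sigma(\Sigma-z)^{-1}\beta$, and $W_k$ extrapolates this function to $z=0$, where it equals $\beta$.

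## 3 Auxiliary lemmas

The first lemma controls the extrapolation. The second builds a rational function that is small on the sample spectrum but has a much larger derivative at zero. The last two turn this function into lower bounds.

**Lemma 1.** We have $\psi(\xi_0)=\rho^\omega$. For $k\ge k_0$, $\xi\in\Gamma_k$ and $t\in[a,1]$,
$$
|W_k(\xi)|\le C\rho^{-k(1-\omega)}|\operatorname{Im}\xi|^A,\qquad\Big|\oint_{\Gamma_k}W_k(\xi)\frac t{t-z}\,d\xi-1\Big|\le C\rho^{k\omega}.
$$

**Lemma 2.** Fix $A'\ge1$ and $0<c_1\le1$, and put
$$I_k=[(\sqrt\kappa-1)^2-A'/k^2,\ (\sqrt\kappa+1)^2+A'/k^2].$$
For $k\ge k_0$ there are $L\le C_0k$ points $t_l\in[a+A'/k,1)$ and real weights $\nu_l$ with the following properties. With $\lambda_l=\kappa t_l/(1-t_l)-t_l$ and $\varphi(s)=\sum_l\nu_l/(s+\lambda_l)$,
$$
\sum_l\frac{|\nu_l|}{\lambda_l(t_l-a)}\le c_1,\qquad\sup_{I_k\cup\{0\}}|\varphi|\le C\rho^k,\qquad\sup_{I_k}|\varphi'|\le Ck^2\rho^k,\qquad-\varphi'(0)\ge c\rho^{k\omega}.
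$$
Here $c,C,k_0$ may depend on $A'$ and $c_1$, but $C_0$ does not.

**Lemma 3.** Let $1/n\le\tau\le c$ and $\ell=\log(1/\tau)$. Let $\mathcal V\subset\mathbb R^p$ be a subspace of dimension $1\le d\le n/\ell^3$. There are priors on $(\beta,\Sigma,\sigma)$, indexed by $u=0$ and by the unit vectors $u\in\mathcal V$, and one event $\mathcal G$ determined by the data, with the following properties. Write $Q_u$ for the joint law of parameter and data. For each unit $u\in\mathcal V$:

1. Every event $\mathcal B$ determined by the data and independent randomization satisfies
$$Q_u(\mathcal B\cap\mathcal G)\le Q_0(\mathcal B)^{1/2}\exp(C_1n\tau^2).\tag{4}$$

2. There are an event $\mathcal E\subset\mathcal G$ with $Q_u(\mathcal E)\ge0.99$ and a random variable $\zeta$. On $\mathcal E$, the parameter lies in $\mathcal P$ and $\zeta\ge c\tau^\omega$. For every unit $x\in\mathbb R^p$,
$$Q_u\big(\mathcal E,\ |x^T\beta-\zeta\,x^Tu|>C\ell^2\tau\big)\le C\exp(-\ell n\tau^2).\tag{5}$$

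**Lemma 4.** Let $U$ have $J\ge2$ unit rows with pairwise distances at least $1/8$, and suppose $m=\log(2J)\le cn$. Then
$$h_n(U)\ge c\,(m/n)^{\omega/2}\log^{-3/2}(n/m).$$
If $\operatorname{rank}U\le n/\log^3(n/m)$, then $h_n(U)\ge c\,(m/n)^{\omega/2}$.

## 4 Bias and stochastic error of the debiased ridge regression method

**Theorem 1.** Suppose assumptions 1) to 3) hold and $k\ge k_0$. There is a nonrandom vector $\beta^{(k)}$ with $\|\beta^{(k)}-\beta\|_2\le C\rho^{k\omega}$ such that, for all unit $v$ and $2\le q\le n$,
$$
\|v^T(\hat\beta_k-\beta^{(k)})\|_{L^q}\le C\rho^{-k(1-\omega)}\sqrt{q/n}\,\big(1+k^{2A}\sqrt{q/n}\big).\tag{6}
$$

For $2\le q\le cn$, let $\tilde\beta_q=\hat\beta_k$ with the smallest $k$ such that $\rho^k\le\sqrt{q/n}$. For larger $q$, let $\tilde\beta_q=0$. Since $k^{2A}\rho^k$ is bounded, (6) and Markov's inequality give, for every $q\ge2$ and every $v$,
$$
\operatorname{Prob}\big(|v^T(\tilde\beta_q-\beta)|>C_2\|v\|_2\min\{1,q/n\}^{\omega/2}\big)\le e^{-q}.\tag{7}
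$$
A higher confidence level therefore calls for a lower order of debiasing.

## 5 Inference algorithm for linear combinations of parameters

The algorithm splits each row into pieces at different scales. Coarse pieces are few and are debiased heavily. Fine pieces are numerous and are debiased lightly.

**Algorithm 1**

**Input:** $X$, $y$, the matrix $M$, the bound $a$, and a level $0<\alpha<1$.

1. For $j\ge0$, put $\delta_j=2^{-j}\Delta(M)$ and choose a maximal $\delta_j$-separated subset of $T$. Let $\pi_j(t)$ be its point nearest to $t$, and let $\pi_{-1}(t)=0$.

2. Put $q_j=2\log N(\delta_j)+\log(2^{j+1}/\alpha)$ and compute $\tilde\beta_{q_j}$. Only finitely many of these are nonzero.

3. Compute
$$
\hat\gamma_i=\sum_{j\ge0}\big(\pi_j(m_i)-\pi_{j-1}(m_i)\big)^T\tilde\beta_{q_j},\qquad h=3C_2\sum_{j\ge0}\delta_j\min\{1,q_j/n\}^{\omega/2}.
$$

4. Report the region $\{\gamma:\|\hat\gamma-\gamma\|_\infty\le h\}$.

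**Theorem 2.** Under assumptions 1) to 3), for every $M$ this region has coverage at least $1-\alpha$ on $\mathcal P$, and
$$h\le C\mathcal D(M)+C\Delta(M)\big(\log(2/\alpha)/n\big)^{\omega/2}.$$
In particular,
$$h_n(M)\le C\mathcal D(M)\le C'\mathcal S(M)\log(2+\min\{n,\log p_1\}).$$

**Theorem 3.** Under assumptions 1) to 3), every $M$ satisfies
$$h_n(M)\ge c\,\mathcal S(M)/(\log n)^{3/2}.$$
If $\operatorname{rank}M\le n/\log^3n$, then $h_n(M)\ge c\,\mathcal S(M)$. The same holds if $p_1\le n^B$, with $c$ depending also on $B$.

**Remark 2.** Theorem 3 applies to all procedures, so neither thresholding nor a bootstrap can improve on it over $\mathcal P$.

## 6 Confidence regions centered at a single estimator

For an estimator $\hat\beta$, let $h(\hat\beta,M)$ be the smallest half-width of a region centered at $M\hat\beta$ with coverage $0.95$ on $\mathcal P$. If $\hat\beta$ is chosen before the orientation of $M$ is known, the relevant quantity is
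$$\bar h(\hat\beta,M)=\sup_{O\text{ orthogonal}}h(\hat\beta,MO).$$
Let $\mathcal W(M)=E\|Mg\|_\infty$, where $g\sim N(0,I_p)$.

**Theorem 4.** Suppose assumptions 1) to 3) hold.

1. Let $n^{-\omega/2}\le h_1\le c$. If $h(\hat\beta,v^T)\le h_1$ for every unit $v$, then for every $M$,
$$\bar h(\hat\beta,M)\ge c\,h_1^{1-1/\omega}\,\mathcal W(M)/\sqrt n .$$

2. If $\log p_1\le n^{0.9}$, then
$$\inf_{\hat\beta}\bar h(\hat\beta,M)\asymp\Delta(M)^{1-\omega}\big(\mathcal W(M)/\sqrt n\big)^{\omega},$$
and the rate is attained by (3) with a suitable order. The lower bound holds for every $p_1$.

**Remark 3.** Suppose $\hat\beta$ attains the rate $n^{-\omega/2}$ for each single combination. By part 1, it pays the full factor $\sqrt{\log 2p_1}$ on some $p_1\le p$ orthonormal rows. Taking the rows dense in the unit sphere shows that its worst-case Euclidean error is at least of order $n^{(1-\omega)/2}$. The zero vector has error at most one.

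## 7 Examples

**Corollary 1.** Under assumptions 1) to 3), the following rates hold up to constants. Uncountable families are represented by countable dense subsets.

| Rows of $M$ | $h_n(M)$ |
|---|---|
| worst family of $p_1$ unit vectors | $\min\{1,\log(2p_1)/n\}^{\omega/2}$ |
| all unit vectors in a subspace of dimension $1\le d\le p$ | $(d/n)^{\omega/2}$ |
| all $s$-sparse unit vectors, $1\le s\le p$ | $(s\log(ep/s)/n)^{\omega/2}$ |

For an example with two scales, let $d=\lfloor\sqrt n\rfloor$. Take one unit row, together with a $1/2$-net of size at most $5^d$ of the unit sphere of a $d$-dimensional subspace, multiplied by $d^{-\omega/2}$. Theorems 2 and 3 give $h_n(M)\asymp n^{-\omega/2}$. Here $\mathcal W(M)\asymp d^{(1-\omega)/2}$, so by Theorem 4 the optimal $\bar h$ is larger by a factor of order $n^{\omega(1-\omega)/4}$.

## 8 Conclusion

Under a well-conditioned Gaussian design with $p$ proportional to and larger than $n$, ridge regression supports simultaneous inference on any family of linear combinations, without sparsity or knowledge of $\Sigma$. The entropy of the family determines the optimal width up to logarithmic factors, and the order of debiasing must depend on the family.

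We have not closed the logarithmic gap for general $M$. The regions may be conservative, and the constants $A$ and $C_2$ are not evaluated, so the results concern rates and do not provide a numerical calibration.

## References

[1] Y. Zhang and D. N. Politis. Ridge regression revisited: debiasing, thresholding and bootstrap. arXiv:2009.08071, 2020.

[2] J. Shao and X. Deng. Estimation in high-dimensional linear models with deterministic design matrices. *Ann. Statist.*, 40, 2012.

[3] P. Bühlmann. Statistical significance in high-dimensional linear models. *Bernoulli*, 19, 2013.

[4] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15, 2014.

[5] X. Zhang and G. Cheng. Simultaneous inference for high-dimensional linear models. *J. Amer. Statist. Assoc.*, 112, 2017.

[6] R. Dezeure, P. Bühlmann and C.-H. Zhang. High-dimensional simultaneous inference with the bootstrap. *TEST*, 26, 2017.

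[7] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 45, 2017.

[8] P. C. Bellec and C.-H. Zhang. De-biasing convex regularized estimators and interval estimation in linear models. arXiv:1912.11943.

[9] X. Chen, L. Liu and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

[10] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[11] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

[12] E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*, 46, 2018.

[13] C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

[14] L. Aizenberg. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

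[15] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

[16] D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. Preprint, 2025.

[17] I. Nourdin and F. Viens. Density formula and concentration inequalities with Malliavin calculus. *Electron. J. Probab.*, 14, 2009.

[18] M. T. Jury. Reproducing kernels, de Branges–Rovnyak spaces, and norms of weighted composition operators. *Proc. Amer. Math. Soc.*, 135, 2007.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[21] G. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[22] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.*, 1206, 1986.

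## Appendix: Proofs

We write $f[z,z']=(f(z)-f(z'))/(z-z')$, interpreted as $f'(z)$ when $z=z'$.

### Proof of Lemma 1

Consider $\operatorname{Re}\int_r^\xi\{x(x-r)(1-rx)\}^{-1/2}dx$. The integrand is purely imaginary on $[0,r]$ and on $[1/r,\infty)$. So this is a bounded, single-valued harmonic function off the two slits, zero on the first and constant on the second. The function $\log|\psi|$ has the same properties, so the two are proportional. Evaluating at $\xi_0$ and at $1$ gives $\psi(\xi_0)=\rho^\omega$.

Since $\log|\psi|$ is bounded and harmonic, it is uniformly Lipschitz away from the slits. Hence $|\psi|^k\asymp\rho^k$ on $\Gamma_k$. There we also have $\xi^2-(1+1/k)^2=2i\xi\operatorname{Im}\xi$. This gives the bound on $W_k$.

Put $\xi_t=(1-t)/\sqrt\kappa\in[0,r]$, so that $t-z=\sqrt\kappa(\xi-\xi_t)$. The pole at $\xi_0$ contributes $1$ to the integral. The remainder is
$$\rho^{k\omega}\oint\psi(\xi)^{-k}f(\xi)\frac{d\xi}{\xi-\xi_t},$$
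taken around $[0,r]$, where $f$ is holomorphic and bounded on a fixed neighborhood of the slit.

Substitute $\xi=r(s+1)^2/(4s)$ with $|s|>1$. For some real $\vartheta$,
$$\frac{d\xi}{\xi-\xi_t}=\Big(\frac1{s-e^{i\vartheta}}+\frac1{s-e^{-i\vartheta}}-\frac1s\Big)ds .$$
As a function of $s$, $\psi$ extends by reflection across $|s|=1$, with $|\psi|=1$ on the circle and $|\psi|\ge1$ inside. Move the contour to $|s|=1-c$. The residues and the remaining integral are bounded by $C$. ∎

### Proof of Lemma 2

Put $\theta=1-A'/((1-a)k)$. Consider the functional
$$f\mapsto\frac1{2\pi i}\oint f(\xi)\psi(\xi/\theta)^kd\xi,$$
with the contour around $[0,\theta r]$. Shrinking the contour bounds it by $\max_{[0,\theta r]}|f|$, and it is real on real polynomials. So it is integration against a real signed measure $\mu$ on $[0,\theta r]$ of total variation at most one.

Now expand the contour to the circle of radius $(1/\xi_0+1/r)/2$, where $|\psi(\xi/\theta)|\le\rho$. For polynomials $f$ of degree at most four with bounded coefficients, and $\xi_0\le|x|\le1/\xi_0$, this gives
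$$
\int f\,d\mu=O(\rho^k),\qquad\int\frac{f(\xi)}{x-\xi}\,d\mu(\xi)=f(x)\psi(x/\theta)^k+O(\rho^k).\tag{8}
$$
The Taylor series of $1/(x-\xi)$ in $\xi$ converges on $[0,r]$ with ratio at most $1-a$. Thus (8) persists for any measure on $[0,\theta r]$ of total variation at most one that has the same first $Ck$ moments. By Carathéodory's theorem we may take $\mu=\sum_{l\le L}\mu_l\delta_{\xi_l}$ with $L\le C_0k$. An atom at zero can be moved slightly to the right.

Define
$$P_1(\xi)=(1-\xi^2)(\xi-r),\qquad P_2(\xi)=(\xi_0-\xi)(1/\xi_0-\xi).$$
Put $t_l=1-\sqrt\kappa\,\xi_l$ and $\nu_l=c_1\lambda_lP_1(\xi_l)\mu_l$. Then
$$\lambda_l=\sqrt\kappa\,P_2(\xi_l)/\xi_l,\qquad t_l-a=\sqrt\kappa(r-\xi_l)\ge A'/k.$$
The first inequality of the lemma follows.

Write $s=1+\kappa-\sqrt\kappa(x+1/x)$. Then $s+\lambda_l=\sqrt\kappa(x-\xi_l)(1/x-\xi_l)/\xi_l$, and
$$
\varphi(s)=c_1\int P_2(\xi)(\xi-r)\Big(\frac{x}{x-\xi}+\frac{1/x}{1/x-\xi}-1\Big)d\mu(\xi).
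$$
If the complex number $s$ is within $k^{-2}$ of $I_k$, then $\big||x|-1\big|\le C/k$, and (8) gives $|\varphi(s)|\le C\rho^k$. Cauchy's estimate gives the bound on $\varphi'$ over $I_k$. Also $\varphi(0)=c_1\int P_1\,d\mu=O(\rho^k)$.

Finally, partial fractions and (8) give
$$
-\varphi'(0)=\frac{c_1}{\sqrt\kappa}\int\frac{\xi P_1(\xi)}{P_2(\xi)}d\mu=\frac{c_1\xi_0P_1(\xi_0)}{\kappa-1}\psi(\xi_0/\theta)^k+O(\rho^k).
$$
Here $P_1(\xi_0)\ge c$ and $\psi(\xi_0/\theta)^k\asymp\rho^{k\omega}$, so the first term dominates for large $k$. ∎

### Proof of Lemma 3

Let $k$ be the smallest integer with $\rho^k\le\tau$, so $k\asymp\ell$. Put $\lambda_*=\kappa a/(1-a)-a\ge c$. Apply Lemma 2 with $c_1=\min\{1/20,\lambda_*/4\}$ and a constant $A'$ chosen in Step 2. All $\lambda_l$ are at least $\lambda_*$.

**Step 1: the priors.** Work in $\mathbb R^{p+1}$, with last coordinate vector $\mathbf e$. Let $\Pi$ project onto $\mathcal V\oplus\mathbb R\mathbf e$. The matrices
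$$E_l=|\nu_l|\Pi+\nu_l(u\mathbf e^T+\mathbf eu^T)$$
are positive semidefinite. Write $E_l=F_lF_l^T$ with $F_l$ of size $(p+1)\times(d+1)$.

Let $B=(B_1,\dots,B_L)$ have blocks of this size. It has $K=L(d+1)\le Cn/k^2$ columns, where $C$ does not depend on $A'$. Let $Z$ be $n\times(p+1)$, and put $\bar S=Z^TZ/n$ and $\Theta=I+BB^T$. Define $Q_u$ by the joint density of $(B,Z)$ proportional to
$$
\exp\Big(-\frac n2\operatorname{tr}(\bar S\Theta)-\frac n2\sum_l\lambda_l\|B_l\|_F^2+n\sum_l\operatorname{tr}(F_l^TB_l)\Big).
$$

Given $B$, the rows of $Z$ are independent $N(0,\Theta^{-1})$. Write $Z=(X,-y/\sqrt a)$. Then $(X,y)$ follows the linear model with
$$x^T\beta=\sqrt a\,\frac{x^T\Theta\mathbf e}{\mathbf e^T\Theta\mathbf e}\qquad(x\in\mathbb R^p).\tag{9}$$
If $\Theta\preceq I/a$, the parameter is in $\mathcal P$. Indeed, $aI\preceq\Sigma\preceq I$ and $\beta^T\Sigma\beta+\sigma^2\le a$.

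Put $R_l=(\bar S+\lambda_l)^{-1}$. Given $Z$, the columns of $B$ are independent Gaussian vectors. Block $l$ has mean $R_lF_l$, and its columns have covariance $R_l/n$. Integrating them out, the density of $Z$ is proportional to
$$
f_0(\bar S)\exp\Big(\frac n2\operatorname{tr}(\Pi\Psi(\bar S))+n\,u^T\varphi(\bar S)\mathbf e\Big),\qquad\Psi(s)=\sum_l\frac{|\nu_l|}{s+\lambda_l}.\tag{10}
$$
Here $0\le\Psi\le c_1$ on $[0,\infty)$. The factor $f_0$ depends only on the eigenvalues of $\bar S$, and not on $u$.

**Step 2: the event $\mathcal E$.** Each probabilistic assertion in this step holds with $Q_u$-probability tending to one, uniformly in $u$, $\mathcal V$ and $\tau$.

Let $\mathcal G$ be the event that the spectrum of $\bar S$ lies in $I_k\cup\{0\}$. Given $B$, the matrix $\Theta^{-1}$ lies between $I$ and a projection of rank at least $p+1-K$. For $p'\ge n$, the singular values of an $n\times p'$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt{p'}$ with probability at least $1-2e^{-ct^2}$ [19, Section 7.3]. Taking $t=\sqrt n/k^2$ shows that $\mathcal G$ holds if $A'$ is large.

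Given $B$, the matrix $\bar S$ differs from a white Wishart matrix by a matrix of rank at most $2K$. The spectral distribution of the white matrix is within $O_P(n^{-1/4})$ of the Marchenko–Pastur law in Kolmogorov distance [20, Chapter 8]. The Marchenko–Pastur value of $n^{-1}\operatorname{tr}R_l$ is the positive root $x$ of $\kappa/x=\lambda_l+1/(1+x)$, namely $1/t_l-1$. Hence
$$\max_l|n^{-1}\operatorname{tr}R_l-(1/t_l-1)|\le C/k .\tag{11}$$

Write $B=\bar B+\Xi$, where $\bar B=E[B\mid Z]$. Below, diagonal matrices are constant on each block. Since
$$\sum_l\frac{2\|R_lE_lR_l\|}{t_l-a}\le\frac{4c_1}{\lambda_*}\le1,$$
we have $\bar B^T\bar B\preceq\operatorname{diag}((t_l-a)/2)$.

For a unit $x\in\mathbb R^K$, the vector $\Xi x$ is conditionally Gaussian with covariance at most $I/(n\lambda_*)$. Bernstein's inequality and a $1/4$-net of size $9^K$ therefore give
$$\|\Xi^T\Xi-\operatorname{diag}(n^{-1}\operatorname{tr}R_l)\|+\|\bar B^T\Xi\|\le C/k .$$
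Together with (11), this yields
$$B^TB\preceq\operatorname{diag}\big(1/t_l-1+(t_l-a)/2+C/k\big),$$
with $C$ independent of $A'$. Now $1/a-1/t_l\ge t_l-a\ge A'/k$. Choosing $A'\ge2C$ gives $\Theta\preceq I/a$.

Let $P_0$ project onto the null space of $Z$, and put $\pi=\mathbf e^TP_0\mathbf e$. The null space contains $(X^+y/\sqrt a,1)$, so $\pi\ge(1+\|X^+y\|_2^2/a)^{-1}$. For a parameter in $\mathcal P$, we have $XX^T\succeq cnI$ and $\|y\|_2^2\le Cn$ with probability tending to one. Thus $\pi\ge c$. Let
$$\mathcal E=\mathcal G\cap\{\Theta\preceq I/a\}\cap\{\pi\ge c\}.$$

**Step 3: proof of (4).** Under $Q_0$, condition on the diagonal matrix $D$ of eigenvalues of $\bar S$. By (10), $\bar S$ has the law of $ODO^T$, where $O\in SO(p+1)$ has density proportional to $\exp\{\frac n2\operatorname{tr}(\Pi O\Psi(D)O^T)\}$.

In the Hilbert–Schmidt metric, the Ricci curvature of the group is $(p-1)/4$. The Hessian of the exponent has norm at most $2nc_1\le n/10$. The Bakry–Émery criterion and Herbst's argument [21, Section 4.4] give, for $1$-Lipschitz $f$ and real $s$,
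$$E_0\big[\exp\{s(f(O)-E_0[f\mid D])\}\mid D\big]\le\exp(Cs^2/n).\tag{12}$$
The conditional law of $\bar S$ is also invariant under conjugation by every orthogonal matrix commuting with $\Pi$.

Reflecting $\mathbf e$ shows that $u^T\varphi(\bar S)\mathbf e$ has conditional mean zero. By (10) and Jensen's inequality, the likelihood ratio of the data under $Q_u$ and $Q_0$ is at most $\exp(n\,u^T\varphi(\bar S)\mathbf e)$. On $\mathcal G$, the statistic $u^T\varphi(\bar S)\mathbf e$ is $C\tau$-Lipschitz in $O$. By (12), the second moment of the ratio on $\mathcal G$ is at most $\exp(Cn\tau^2)$. The Cauchy–Schwarz inequality proves (4).

**Step 4: proof of (5).** Put $t=\ell^2n\tau^2\le n$. Given $Z$, the variable $x^T\Theta\mathbf e=x^TBB^T\mathbf e$ is a sum of $K\le n$ independent products of Gaussian variables. These variables have variances $O(1/n)$, and $\|\bar B\|\le1$. By Bernstein's inequality, $x^T\Theta\mathbf e$ differs from its conditional mean by at most $C\sqrt{t/n}=C\ell\tau$, except with probability $Ce^{-t}$. That mean is
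$$T_1+\sum_l\nu_l\big[(x^TR_lu)(\mathbf e^TR_l\mathbf e)+(x^TR_l\mathbf e)(u^TR_l\mathbf e)\big],\tag{13}$$
where
$$T_1=\sum_l|\nu_l|\,x^TR_l\Pi R_l\mathbf e+\frac{d+1}n\sum_lx^TR_l\mathbf e .$$

Put also $T_2=x^TP_0u-\pi\,x^Tu$ and $T_3=x^TP_0\mathbf e$. All three are $C$-Lipschitz in $O$ and have conditional mean zero under $Q_0$. For $T_1$ and $T_3$, this follows by reflecting $\mathbf e$. For $T_2$, invariance shows that $E_0[P_0\mid D]$ acts as a scalar on the range of $\Pi$. By (12) and (4),
$$Q_u\big(\mathcal G,\ \max_i|T_i|>C\ell\tau\big)\le C\exp(C_1n\tau^2-t/2)\le C\exp(-\ell n\tau^2).$$

Next,
$$\sum_l\frac{\nu_l}{(s+\lambda_l)(s'+\lambda_l)}=-\varphi[s,s'].$$
By Lemma 2, this is $O(\ell^2\tau)$ for $s,s'\in I_k\cup\{0\}$ unless $s=s'=0$. The spectral measure of a pair of unit vectors has total variation at most one. Hence, on $\mathcal G$, the sum in (13) equals
$$-\varphi'(0)\big[\pi^2x^Tu+\pi T_2+T_3\,u^TP_0\mathbf e\big]+O(\ell^2\tau).$$
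Since $c\tau^\omega\le-\varphi'(0)\le C$, formula (9) proves (5) with $\zeta=-\sqrt a\,\varphi'(0)\pi^2/(\mathbf e^T\Theta\mathbf e)$. ∎

### Proof of Lemma 4

Choose $\tau$ by $C_1n\tau^2=m/8$. If $m/n$ is a sufficiently small constant or less, then $\ell$ is large and $\ell\le\log(n/m)$. Let $u_1,\dots,u_J$ be the rows of $U$.

In the low-rank case, take $\mathcal V$ to be their span and put $u_i'=u_i$. Then $(u_i-u_j)^Tu_i'\ge\eta:=1/128$ for $j\ne i$.

In general, put $d=\lfloor n/\ell^3\rfloor$. The ratio $d/m$ is as large as we wish. The Johnson–Lindenstrauss lemma [19] supplies a $d$-dimensional subspace $\mathcal V$ whose projection $P$ satisfies
$$|(p/d)u_i^TPu_j-u_i^Tu_j|\le1/512\quad\text{for all }i,j.$$
For $u_i'=Pu_i/\|Pu_i\|_2$ and $j\ne i$, we then have $(u_i-u_j)^Tu_i'\ge\eta:=c\ell^{-3/2}$.

Suppose that $\hat\gamma$ gives coverage $0.95$ with half-width $c'\eta\tau^\omega$, and let $\hat\imath$ maximize $\hat\gamma_j$. Apply (5) under $Q_{u_i'}$ with $x=u_1,\dots,u_J$. The total exceptional probability is at most $CJe^{-\ell m/(8C_1)}\le0.01$. The error $C\ell^2\tau$ is an arbitrarily small multiple of $\eta\tau^\omega$. For small $c'$, it follows that
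$$Q_{u_i'}(\hat\imath=i,\ \mathcal G)\ge0.93\quad\text{for every }i.$$
Some $i$ has $Q_0(\hat\imath=i)\le1/J$. For that $i$, (4) bounds the same probability by $J^{-1/2}e^{m/8}\le J^{-1/4}<0.85$. This contradiction gives $h_n(U)\ge c'\eta\tau^\omega$. ∎

### Proof of Theorem 1

Put $\beta^{(k)}=\oint_{\Gamma_k}W_k(\xi)\beta_z\,d\xi$. Lemma 1 and the spectral theorem give the bias bound. Define
$$\Phi(z)=z\big(1-n^{-1}\operatorname{tr}\Sigma(\Sigma-z)^{-1}\big),\qquad g(z,z')=n^{-1}\operatorname{tr}\Sigma^2(\Sigma-z)^{-1}(\Sigma-z')^{-1}.$$
Then
$$\Phi[z,z']=1-g(z,z').\tag{14}$$

**Step 1: a kernel bound.** This is the kernel proof of Littlewood's subordination principle; compare [18]. For each eigenvalue $t_j$ of $\Sigma$, put $\chi_j(\xi)=t_j\xi/(\xi-\xi_{t_j})$. Since $\xi_{t_j}\le1-t_j$, we have $|\chi_j|\le1$ on $|\xi|\ge1$. Moreover,
$$g(z,\bar z')=\frac1{\xi\bar\xi'}\cdot\frac1p\sum_j\chi_j(\xi)\overline{\chi_j(\xi')},\qquad\text{so}\qquad g(z,\bar z)\le|\xi|^{-2}.\tag{15}$$
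By (14) and (15), $\Phi(z)\in\mathcal U_z$ when $\xi\in\Gamma_k$ and $\operatorname{Im}z>0$.

On $|\xi|,|\xi'|>1$, put $\mathcal K=1/(1-g(z,\bar z'))$ and $\mathcal K_0=1/(1-1/(\xi\bar\xi'))$. Both kernels are positive semidefinite, and
$$\mathcal K_0-\mathcal K=\frac{\mathcal K}{\xi\bar\xi'}\cdot\frac1p\sum_j\big(1-\chi_j(\xi)\overline{\chi_j(\xi')}\big)\mathcal K_0 .$$
Each summand is positive semidefinite by Pick's theorem. The Schur product theorem then gives $0\preceq\mathcal K\preceq\mathcal K_0$. On $\Gamma_k$ with normalized arc length, $\mathcal K_0$ is diagonal in the Fourier basis and has norm one. Hence, for bounded $f_1,f_2$,
$$\Big|\oint_{\Gamma_k}\oint_{\Gamma_k}\frac{f_1(\xi)f_2(\xi')}{1-g(z,z')}d\xi\,d\xi'\Big|\le C\sup|f_1|\sup|f_2|.\tag{16}$$

**Step 2: resolvent estimates.** Fix $0<\eta\le1/k$, and consider bounded $w$ with $|\operatorname{Im}w|\ge c\eta$. Write $Y\prec x$ if $\|Y\|_{L^q}\le C\eta^{-A_1}x$ for $2\le q\le Cn$, with an absolute exponent $A_1$. Only finitely many such exponents occur, and none depends on $A$. We take $A$ larger than all of them.

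We use the Gaussian inequality $\|f-Ef\|_{L^q}\le C\sqrt q\,\big\|\|\nabla f\|_2\big\|_{L^q}$ [22]. We also use that $\|X\|/\sqrt n$ and $\|y\|_2/\sqrt n$ have bounded $L^q$ norms for $q\le Cn$.

Let $S=X^TX/n$, $R_w=(S-w)^{-1}$ and $\hat m=n^{-1}\operatorname{tr}G_w$. The gradient of $\hat m$ has norm $\prec1/n$, so $\hat m-E\hat m\prec\sqrt q/n$. Put $z_w=-1/E\hat m$. Both $\hat m$ and $E\hat m$ are Stieltjes transforms of probability measures. Hence $\hat z(w)$ and $z_w$ lie in the half-plane of $w$, at least as far from the real axis as $w$, and both are $\prec1$. Thus $\hat z(w)-z_w\prec\sqrt q/n$.

Gaussian integration by parts gives
$$I+wER_w=E[SR_w]=-w\Sigma E[\hat mR_w]-n^{-1}\Sigma E[R_wSR_w].$$
Solve for $ER_w$, and then take traces using $n^{-1}w\operatorname{tr}R_w=w\hat m+1-\kappa$. We obtain
$$\|wER_w-z_w(\Sigma-z_w)^{-1}\|\prec1/n,\qquad\Phi(z_w)-w\prec1/n.\tag{17}$$
Therefore $\Phi(\hat z(w))-w\prec\sqrt q/n$. This function of $w$ is holomorphic. By the mean value inequality on discs of radius $c\eta$, its supremum over the region considered obeys the same bound.

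Now let $1+1/(2k)\le|\xi|\le3$ and $|\operatorname{Im}z|\ge ck\eta$, and take $w=\Phi(z)$. By (14) and (15), $|\operatorname{Im}w|\ge c\eta$. There are two cases.

- If $|\Phi(z_w)-w|<|\operatorname{Im}w|$, then (14) gives $g(z_w,\bar z_w)<1$. By Cauchy–Schwarz and (15), $|g(z_w,z)|\le1/|\xi|$. Using (14) again, $|z_w-z|\le Ck|\Phi(z_w)-w|$.
- Otherwise (17) gives $1\prec1/n$.

In both cases $z_w-z\prec1/n$. Hence
$$\hat z(w)-z\prec\sqrt q/n,\qquad z\hat m+1\prec\sqrt q/n.\tag{18}$$

On $\Gamma_k$, the definition of $\hat w$ gives $|\hat z(\hat w)-z|\le|\hat z(w)-z|$. Since
$$\hat w-w=[\hat w-\Phi(\hat z(\hat w))]+[\Phi(\hat z(\hat w))-\Phi(z)],$$
we get $\hat w-w\prec\sqrt q/n$. The resolvent identity then gives
$$\|b_{\hat w(z)}-b_w\|_2\prec\sqrt q/n.\tag{19}$$

Let $x,x'$ be bounded deterministic vectors. The gradients of $x^TR_wx'$, $x^Tb_w$ and $y^TG_wy/n$ have norms $\prec n^{-1/2}$. Their means follow from (17). With $f(z)=\beta^T\beta_z-\sigma^2/z$, we conclude that each of
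$$x^T\big(wR_w-z(\Sigma-z)^{-1}\big)x',\qquad x^T(b_w-\beta_z),\qquad y^TG_wy/n-f(z)\tag{20}$$
is $\prec\sqrt{q/n}$. These errors are holomorphic in $z$. Their divided differences at points of $\Gamma_k$ obey the same bound: divide directly if $|z-z'|\ge c\eta$, and use Cauchy's formula otherwise.

**Step 3: the leading term.** By (19) and Lemma 1, it suffices to prove (6) for
$$F=\oint_{\Gamma_k}W_k(\xi)\,v^T(b_w-\beta_z)\,d\xi,\qquad w=\Phi(z).$$
We integrate by parts, in the manner of [17]. Regard $y=X\beta+\epsilon$ as a function of $X$. Differentiation gives
$$d(G_wy)=G_w\,dX(\beta-b_w)-G_wX\,dX^TG_wy/n,$$
$$db_w=R_w\big(-w\,dX^TG_wy+X^TdX(\beta-b_w)\big)/n .$$

For an $n\times p$ field $V$, put
$$\mathcal I(V)=\operatorname{tr}(\Sigma^{-1}X^TV)-\sum_{ij}\partial V_{ij}/\partial X_{ij}.$$
Then $E[\mathcal I(V)Y]=E[\partial_VY]$, where $\partial_V$ is the derivative in direction $V$. Take $v_z=\Sigma(\Sigma-z)^{-1}v$ and $V_z=-(z/n)G_wy\,v_z^T$. The first differential gives
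$$\mathcal I(V_z)=v^T(b_w-\beta_z)+(z\hat m+1)v_z^T(\beta-b_w)-z\,y^TG_w^2Xv_z/n^2 .\tag{21}$$
By (18), the last two terms are $\prec\sqrt q/n$.

With $w'=\Phi(z')$, the second differential gives
$$n\,\partial_{V_{z'}}(v^Tb_w)=z'(w\,v^TR_wv_{z'})\frac{y^TG_wG_{w'}y}n-z'(v^TR_wb_{w'})\,v_{z'}^T(\beta-b_w).$$
Here $G_wG_{w'}=(G_w-G_{w'})/(w-w')$ and $R_wb_{w'}=(b_w-b_{w'})/(w-w')$. By (15), $|1-g(z,z')|\ge c/k$. So (14) and (20) yield
$$n\,\partial_{V_{z'}}(v^Tb_w)-\frac{\mathcal A(z,z')}{1-g(z,z')}\prec\sqrt{q/n},\tag{22}$$
where, with $f_v(z)=v^T\beta_z$,
$$\mathcal A(z,z')=zz'\big\{v^T(\Sigma-z)^{-1}v_{z'}\,f[z,z']+f_v[z,z']\,v_{z'}^T(\Sigma-z)^{-1}\beta\big\}.$$

The function $\mathcal A$ is holomorphic and bounded by $C$ when $|\xi|$ and $|\xi'|$ lie between $(1+\xi_0)/2$ and $3$. Its double Laurent series therefore converges absolutely on $\Gamma_k^2$, with absolute sum at most $C$. Put $\Lambda=\rho^{-k(1-\omega)}$. Applying (16) term by term gives
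$$\Big|\oint\oint W_k(\xi)W_k(\xi')\frac{\mathcal A(z,z')}{1-g(z,z')}d\xi\,d\xi'\Big|\le C\Lambda^2 .$$

Let $V=\oint W_k(\xi)V_z\,d\xi$, which is real. Integrate (21) and (22), taking $\eta=\min\{1,|\operatorname{Im}z|,|\operatorname{Im}z'|\}/k$ and omitting $z'$ in (21). The factor $|\operatorname{Im}\xi|^A$ in Lemma 1 absorbs the negative powers of the imaginary parts. It also justifies differentiating under the integrals. We get
$$\|F-\mathcal I(V)\|_{L^q}\le C\Lambda k^A\sqrt q/n,\qquad\|\partial_VF\|_{L^q}\le C\Lambda^2n^{-1}\big(1+k^{2A}\sqrt{q/n}\big).$$
For even $q$,
$$EF^q=(q-1)E[F^{q-2}\partial_VF]+E[F^{q-1}(F-\mathcal I(V))].$$
Hölder's inequality gives
$$\|F\|_{L^q}^2\le q\|\partial_VF\|_{L^q}+\|F\|_{L^q}\|F-\mathcal I(V)\|_{L^q}.$$
This proves (6). Other values of $q$ follow by rounding up. ∎

### Proof of Theorem 2

At level $j$ there are at most $N(\delta_j)^2$ distinct differences $\pi_j(m_i)-\pi_{j-1}(m_i)$. Each has norm at most $3\delta_j$, and their sum over $j$ is $m_i$. By (7) and a union bound, the region fails with probability at most
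$$\sum_jN(\delta_j)^2e^{-q_j}=\alpha .$$

The bound on $h$ follows from subadditivity of $x^{\omega/2}$ and the inequality $\delta_jH(\delta_j)^{\omega/2}\le2\int_{\delta_{j+1}}^{\delta_j}H(\delta)^{\omega/2}d\delta$. Since $N(\delta)\ge2$ for $\delta\le\Delta(M)$, both $\mathcal D(M)$ and $\mathcal S(M)$ are at least $c\Delta(M)n^{-\omega/2}$. So the second term is absorbed when $\alpha=0.05$.

For the last inequality, put $H_*=\min\{n,\log2p_1\}$ and split the integral at $\Delta(M)H_*^{-\omega/2}$. The lower part is at most $\Delta(M)n^{-\omega/2}\le C\mathcal S(M)$. On the upper part, which ends at $2\Delta(M)$, the integrand is at most $\mathcal S(M)/\delta$. ∎

### Proof of Theorem 3

Choose $\delta$ with $\delta(H(\delta)/n)^{\omega/2}\ge0.9\,\mathcal S(M)$, and write $H=H(\delta)$. Then
$$H(2\delta)\le1.8^{-2/\omega}H\le H/2<n.$$
So $T$ is covered by at most $e^{H/2}$ balls of radius $2\delta$. One of them contains at least $e^{H/2}>1$ points of a largest $\delta$-separated set.

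Subtract one of these points from each of the others. The differences are $\delta$-separated and have norms in $[\delta,4\delta]$. Split this range into six intervals of length $\delta/2$. The normalized differences with norms in one interval are $1/8$-separated. Keep the largest group. If it has only one element, add its negative.

After discarding some vectors if necessary, we obtain a matrix $U$ as in Lemma 4, with $\log(2J)\ge cH$. Each row of $U$ is a difference of two elements of $T$, divided by a number at least $\delta$. Hence
$$h_n(U)\le2h_n(M)/\delta,\qquad\operatorname{rank}U\le\operatorname{rank}M.$$
Lemma 4 gives the first two claims.

If $p_1\le n^B$, keep at most $\sqrt n$ rows of $U$. Then $\log(2J)\ge c_BH$, and the rank condition of Lemma 4 holds. ∎

### Proof of Theorem 4

**Part 1.** Let $O_1$ be an independent Haar orthogonal matrix, and put $\check\beta=O_1\hat\beta(XO_1,y)$. Since $\mathcal P$ is rotation invariant, $\check\beta$ also has half-width $h_1$ for each unit combination. Moreover, $\check\beta(XO,y)$ has the same conditional law as $O^T\check\beta(X,y)$.

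Apply Lemma 3 with $\mathcal V=\mathbb Ru$ and $\tau=(C_3h_1)^{1/\omega}$, for a large constant $C_3$. Then $n\tau^2\ge1$. If the upper limit on $h_1$ is small, (5) gives $u^T\beta\ge2h_1$ on $\mathcal E$, except with probability $0.01$. Hence
$$Q_u(\mathcal E,\ u^T\check\beta\ge h_1)\ge0.93.$$

Under $Q_0$, condition on the orbit of the data under $X\mapsto XO$, and fix a representative $(X_0,y)$. By (10), the pair $(u^T\check\beta,\|\check\beta\|_2)$ has the law of $(x^T\check\beta_0,\|\check\beta_0\|_2)$. Here $\check\beta_0=\check\beta(X_0,y)$, and the independent unit vector $x\in\mathbb R^p$ has density proportional to $\exp\{\frac n2x^T\Psi(\bar S_0)x\}$.

This density is even. The sphere has Ricci curvature $p-2$, and the Hessian of the exponent has norm at most $nc_1$. As in (12), for every $\Lambda>0$,
$$Q_0(u^T\check\beta\ge h_1,\ \|\check\beta\|_2\le\Lambda)\le\exp(-cnh_1^2/\Lambda^2).$$
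Take $\Lambda=c'h_1/\tau\asymp h_1^{1-1/\omega}$ with $c'$ small. By (4), this event intersected with $\mathcal G$ has $Q_u$-probability at most $0.1$. Since $\Lambda\ge2$ for small $h_1$, some parameter in $\mathcal P$ has
$$\operatorname{Prob}(\|\check\beta-\beta\|_2\ge\Lambda/2)\ge0.8.$$

The median of a Gaussian seminorm is at least a constant times its mean. So, for a Haar matrix $O$ and fixed $x$,
$$\|MOx\|_\infty\ge c\|x\|_2\mathcal W(M)/\sqrt p$$
with probability at least $1/4$. Fixing suitable values of $O$ and $O_1$ gives a rotation of $M$ and a parameter for which the error of $\hat\beta$ is at least $c\Lambda\mathcal W(M)/\sqrt p$ with probability at least $0.2$. This proves part 1.

**Part 2.** Write $\bar h=\bar h(\hat\beta,M)$, $\Delta=\Delta(M)$ and $\mathcal W=\mathcal W(M)$. Note that $c\Delta\le\mathcal W\le\Delta\sqrt p$. The estimator has half-width at most $\bar h/\Delta$ for each unit combination. There are three cases.

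- If $\bar h/\Delta\ge c$, the lower bound is immediate.
- If $n^{-\omega/2}\le\bar h/\Delta<c$, apply part 1 with $h_1=\bar h/\Delta$ and rearrange.
- If $\bar h/\Delta<n^{-\omega/2}$, part 1 with $h_1=n^{-\omega/2}$ gives $\bar h\ge cn^{-\omega/2}\mathcal W$, which suffices.

For the upper bound, choose $k$ with $\rho^k\asymp\mathcal W/(\Delta\sqrt n)$. Since $\mathcal W\le C\Delta\sqrt{\log2p_1}$, we have $k_0\le k\le C\log n$. The bias contributes at most $C\Delta\rho^{k\omega}$.

The majorizing measure theorem [15] gives sets $T_j\subset T$ with
$$|T_j|\le2^{2^j},\qquad\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)\le C\mathcal W.$$
We may take $T_j=T$ as soon as $2^{2^j}\ge2p_1$. Apply (6) with $q=C2^j\le Cn^{0.9}$ to the differences of successive nearest points, starting from zero. In this range $k^{2A}\sqrt{q/n}\le1$. A union bound shows that, with probability at least $0.95$, the stochastic error is at most
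$$C\rho^{-k(1-\omega)}\mathcal W/\sqrt n\asymp\Delta\rho^{k\omega}.$$
The same argument applies to each $MO$. ∎

### Proof of Corollary 1

For $0<\delta\le2$, the three families have $\log N(\delta)$ at most
$$\log(2p_1),\qquad d\log(6/\delta),\qquad s\log(ep/s)+s\log(6/\delta),$$
respectively. Theorem 2 gives the upper bounds.

For the lower bounds, monotonicity allows us to assume that $\log(2p_1)$, $d$ and $s$ are at most a small constant times $n$. We use the second claim of Lemma 4.

The unit sphere of $\mathbb R^d$ contains $2^d$ points that are $1/8$-separated. This settles the second family. Taking $d\asymp\log(2p_1)$ settles the first; when $p_1=1$, use the row and its negative.

For the third family, restrict to the first $d=\lceil\sqrt{sp}\,\rceil$ coordinates. The Varshamov–Gilbert bound gives $1/8$-separated $s$-sparse unit vectors with $m\asymp s\log(ed/s)\asymp s\log(ep/s)$.

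In each case $d\le n/\log^3(n/m)$, as Lemma 4 requires. ∎
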